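# AN ELEMENTARY VARIANCE COMPARISON OF TWO MONTE CARLO ESTIMATORS FOR GIBBSIAN IMAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of a theorem of Potamianos and Goutsias. Below an explicit temperature, the Ogata–Tanemura estimator of a partition function has exponentially larger asymptotic variance than uniform sampling, provided that the correlation term of its Markov chain is nonnegative. The proof needs no eigenvalue bound, central limit theorem or delta method, and it covers every irreducible chain that preserves the Gibbs distribution. The proviso always holds for the random-site Gibbs sampler. We also prove their complexity formula for importance sampling, with local transfer functions that do not depend on the grid size.

## 1. INTRODUCTION

The likelihood of a Gibbs random field (GRF) image involves partition functions, which usually have to be estimated by simulation. Potamianos and Goutsias [1] compare two ways of doing this: importance sampling, and the estimator of Ogata and Tanemura [2]. Their main result, Theorem 3 of [1], says that at low temperatures the second loses even to the crudest version of the first.

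That theorem consists of a formula for the limiting variance and an inequality between two finite sums. The inequality takes two lines, and the work lies in the formula. In [1], the formula is reached through an eigenvalue bound for reversible chains, bias and mean square error bounds, asymptotic normality of Markov chain averages, and the delta method. The last two steps identify the variance of the limit law, so passing to the limit of the variances also requires uniform integrability.

The theorem reappears in [3]. The shortest treatment we know is that of Al-Bashabsheh and Mao [4], on whose account of [3] we rely. They consider the logarithm of the estimator for the Potts model, treat the samples as independent, and again invoke the delta method. See also [5] for the variance formula with independent samples.

We replace this whole derivation by one lemma, proved by a dimension count and the expansion of a square and a fourth power. Its ingredients are classical: the martingale decomposition is due to Gordin and Lifšic [6], and bounding a linearization error by higher moments goes back at least to Cramér [7]. The final inequality is the one used in [4], and we claim no novelty for it.

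Section 2 fixes the notation. Section 3 treats importance sampling and proves the complexity formula, Theorem 2 of [1]. Section 4 proves the main theorem, using only definitions from the earlier sections. Section 5 concludes.

## 2. THE GRF MODEL

Each site of an $M\times N$ grid takes a value in a set $E$ with $R\ge2$ elements, so there are $r=R^{MN}$ images $\mathbf h$. For a real energy function $U$ and a temperature $T>0$, put

$$A(\mathbf h)=e^{-U(\mathbf h)/T},\qquad Z=\sum_{\mathbf h}A(\mathbf h),\qquad \pi(\mathbf h)=A(\mathbf h)/Z. \tag{1}$$

A *local transfer function* (LTF) is a map $s:E^4\to(0,\infty)$. It defines

$$A_s(\mathbf h)=\prod_{i=1}^M\prod_{j=1}^N s(h_{ij},h_{i-1,j},h_{i-1,j-1},h_{i,j-1}),\qquad Z(s)=\sum_{\mathbf h}A_s(\mathbf h), \tag{2}$$

where row $0$ and column $0$ hold a fixed element of $E$. The GRF's of [1] have $A=A_\sigma$ for some LTF $\sigma$. We need this product form only in Theorem 1.

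If an LTF $\tau$ satisfies $\sum_x\tau(x,y,z,\omega)=1$ for all $y,z,\omega$, then $P=A_\tau$ is a probability mass function, that of a *mutually compatible* GRF. The choice $\tau\equiv1/R$ gives the uniform distribution.

## 3. PARTITION FUNCTION ESTIMATION BY IMPORTANCE SAMPLING

Draw $\mathbf H_1,\mathbf H_2,\dots$ independently from $P$, and set

$$Q=\frac AP,\qquad Z_P(K)=\frac1K\sum_{k=1}^KQ(\mathbf H_k).$$

This estimator has mean $Z$, and

$$V:=\frac{K\,\mathbf{Var}[Z_P(K)]}{Z^2}=\frac{\mathbf{Var}_P[Q]}{Z^2}=\sum_{\mathbf h}\frac{\pi(\mathbf h)^2}{P(\mathbf h)}-1. \tag{3}$$

We write $Z_{iid}(K)$ when $P$ is uniform. The complexity measure of [1] is $D_{IS}(\pi,P)=\frac1{MN}\ln(1+V)$.

**Theorem 1** (Theorem 2 of [1]): Let $A=A_\sigma$ and $P=A_\tau$, where $\sigma$ and $\tau$ do not depend on $M,N$. Fix $0<\varepsilon,\xi<1$, and let $K_{\min}=\lceil V/(\xi\varepsilon^2)\rceil$, read as $1$ if $V=0$. Then

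$$Pr\big[\,|Z_P(K)/Z-1|\le\varepsilon\,\big]\ge1-\xi\qquad\text{for every }K\ge K_{\min}.$$

Moreover, the following limits exist and satisfy

$$0\le\lim_{M,N\to\infty}\frac{\ln K_{\min}}{MN}=\lim_{M,N\to\infty}D_{IS}(\pi,P)<\infty.$$

*Proof:* The first claim is Chebyshev's inequality. For the second, observe that

$$\frac{1+V}2\le K_{\min}\le\frac{1+V}{\xi\varepsilon^2},\qquad 1\le 1+V=\frac{Z(\sigma^2/\tau)}{Z(\sigma)^2}.$$

It therefore suffices to show that $p(M,N)=\frac1{MN}\ln Z(s)$ has a finite limit for every LTF $s$. We use the block decomposition familiar from statistical mechanics [8].

Cut an $mM\times nN$ grid into $M\times N$ blocks, and give each block its own fixed boundary, so that the sum in (2) factorizes. Only the factors in the first row or column of a block change, and the logarithm of each changes by at most $c=\ln(\max s/\min s)$. Hence

$$|p(mM,nN)-p(M,N)|\le c\,(1/M+1/N).$$

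The same grid can be cut into $m\times n$ blocks, so

$$|p(M,N)-p(m,n)|\le c\,(1/M+1/N+1/m+1/n).$$

This is Cauchy's criterion. ∎

## 4. COMPARISON WITH THE OGATA–TANEMURA ESTIMATOR

Let $\mathbf X_1,\mathbf X_2,\dots$ be an irreducible Markov chain on the images, with transition matrix $W$, stationary distribution $\pi$, and any initial distribution. Every power of an irreducible aperiodic transition matrix is irreducible, so this includes the samples used in [1], for any burn-in and any spacing. The estimator is

$$Z_{OT}(K)=\frac r{A_{inv}(K)},\qquad A_{inv}(K)=\frac1K\sum_{k=1}^K\frac1{A(\mathbf X_k)}.$$

The *correlation term* $\upsilon$ is defined in [1, (17a)] by

$$\lim_{K\to\infty}K\,\mathbf E\big[(A_{inv}(K)-r/Z)^2\big]=\mathbf{Var}_\pi[1/A]+\upsilon. \tag{4}$$

To normalize these quantities, put

$$f(\mathbf h)=\frac1{r\pi(\mathbf h)}-1,\qquad S_K=\sum_{k=1}^Kf(\mathbf X_k).$$

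Then $\mathbf E_\pi[f]=0$, $1+f\ge1/r$, and $1/A=(r/Z)(1+f)$. Thus $Z_{OT}(K)=Z/(1+S_K/K)$, and (4) becomes

$$\gamma:=\lim_{K\to\infty}\frac{\mathbf E[S_K^2]}K=\mathbf E_\pi[f^2]+\frac{Z^2}{r^2}\,\upsilon. \tag{5}$$

Below, the constants in $O(\cdot)$ depend only on $\pi$ and $W$.

**Lemma 1:** The limit $\gamma$ exists, and $\lim_{K\to\infty}K\,\mathbf{Var}[Z_{OT}(K)]=Z^2\gamma$.

*Proof:* *Decomposition.* If $Wg=g$, the chain cannot leave the set where $g$ is largest, so $g$ is constant. The range of $I-W$ thus has dimension $r-1$. It consists of functions with $\pi$-mean zero, and so it contains all of them. Any function $\varphi$ can therefore be written as $\varphi=\mathbf E_\pi[\varphi]+g-Wg$. Telescoping gives

$$\sum_{k=1}^K\varphi(\mathbf X_k)=K\,\mathbf E_\pi[\varphi]+\sum_{k=1}^Kd_k+g(\mathbf X_1)-g(\mathbf X_{K+1}), \tag{6}$$

where $d_k=g(\mathbf X_{k+1})-Wg(\mathbf X_k)$ is bounded and has mean zero given $\mathbf X_1,\dots,\mathbf X_k$. In particular, $\frac1K\sum_{k\le K}\mathbf E[\varphi(\mathbf X_k)]\to\mathbf E_\pi[\varphi]$ for every $\varphi$.

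*Moments.* From now on, let $g$ and $d_k$ correspond to $\varphi=f$. Put $B_k=d_1+\dots+d_k$, with $B_0=0$, so that $S_K=B_K+O(1)$. In the expansions of $(B_{k-1}+d_k)^2$ and $(B_{k-1}+d_k)^4$, the term linear in $d_k$ has mean zero. With $\psi=W(g^2)-(Wg)^2$, the square gives

$$\frac{\mathbf E[B_K^2]}K=\frac1K\sum_{k=1}^K\mathbf E[d_k^2]=\frac1K\sum_{k=1}^K\mathbf E[\psi(\mathbf X_k)]\longrightarrow\mathbf E_\pi[\psi]. \tag{7}$$

Hence $\gamma$ exists and equals $\mathbf E_\pi[\psi]$. The fourth power gives

$$\mathbf E[B_k^4]-\mathbf E[B_{k-1}^4]=O\big(1+\mathbf E[B_{k-1}^2]\big)=O(k).$$

So $\mathbf E[B_K^4]$, and with it $\mathbf E[S_K^4]$, is $O(K^2)$.

*The reciprocal.* Put $x=S_K/K$. Since $1+x\ge1/r$,

$$\frac{Z_{OT}(K)}Z=1-x+\frac{x^2}{1+x}=1-\frac{B_K}K+\eta,\qquad|\eta|\le O(1/K)+rx^2.$$

The fourth moment bound gives $\mathbf E[\eta^2]=O(K^{-2})$. As $\mathbf E[B_K]=0$, the triangle inequality shows that $Z_{OT}(K)/Z$ has standard deviation $\mathbf E[B_K^2]^{1/2}/K+O(1/K)$. Multiply by $\sqrt K$ and use (7). ∎

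We can now prove the main theorem. Let $U_{\max}$ and $U_{\min}$ be the extreme values of $U$.

**Theorem 2** (Theorem 3 of [1]): Suppose that $\upsilon\ge0$, $t\ge0$, and

$$0<T\le\frac1{(t+3)\ln R}\,\frac{U_{\max}-U_{\min}}{MN}. \tag{8}$$

Then

$$\frac{\lim_{K\to\infty}K\,\mathbf{Var}[Z_{OT}(K)]}{K\,\mathbf{Var}[Z_{iid}(K)]}\ge R^{tMN}.$$

*Proof:* By Lemma 1 and (3), the ratio is $\gamma/V$, where $V=r\sum_{\mathbf h}\pi(\mathbf h)^2-1\le r-1$. By (8), the smallest and largest values of $\pi$ satisfy

$$\pi_{\min}\le\pi_{\min}/\pi_{\max}=e^{-(U_{\max}-U_{\min})/T}\le r^{-(t+3)}.$$

In particular, $\pi$ is not uniform, so $V>0$. Using (5) and keeping only the term of a least likely image, we obtain

$$\gamma\ge\mathbf E_\pi[f^2]=\sum_{\mathbf h}\frac1{r^2\pi(\mathbf h)}-1\ge r^{t+1}-1\ge r^t(r-1)\ge r^tV.\qquad∎$$

The hypothesis on $\upsilon$ can be dropped for the *random-site Gibbs sampler*. In this chain, successive samples are separated by a fixed number $L\ge1$ of updates. Each update picks a site uniformly and independently, and redraws its value from $\pi$ conditioned on the other sites. The positivity argument below is known; see [9] and [10, Lemma 1.2].

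**Lemma 2:** The random-site Gibbs sampler is irreducible and has $\upsilon\ge0$.

*Proof:* The matrix $G$ of one update is irreducible and has positive diagonal, so $W=G^L$ is irreducible. Updating a given site is a conditional expectation, hence an orthogonal projection in $L^2(\pi)$. As $G$ is an average of such projections, both $G$ and $W$ are self-adjoint with eigenvalues in $[0,1]$. By (7), stationarity, and $g=f+Wg$,

$$\gamma=\mathbf E_\pi[g^2-(Wg)^2]=\mathbf E_\pi[f^2]+2\,\mathbf E_\pi[\,g\cdot W(I-W)g\,]\ge\mathbf E_\pi[f^2].$$

Now compare with (5). ∎

## 5. CONCLUSIONS

The relative error of the Ogata–Tanemura estimator is an average of bounded martingale differences, plus a remainder whose root mean square is $O(1/K)$. This yields its limiting variance directly, and with it the comparison theorem of [1], with the original constants and without appeal to any limit theorem. Reversibility, aperiodicity and the lattice structure play no role in that proof. For the random-site Gibbs sampler, the temperature condition (8) is the only hypothesis needed.
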